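# Which Constraint Sets Admit Resolvent-Free Methods for Monotone Equilibrium Problems in a Separable Hilbert Space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative schemes for equilibrium problems usually either call the resolvent of the bifunction or assume more than the four Blum–Oettli conditions. We determine the closed convex subsets $C$ of a separable Hilbert space on which both can be avoided. Let $E$ be the Banach space generated by $C$. If $C$ has an interior point in $E$ and $E$ is separable, a cutting-plane method computes the resolvent of every Blum–Oettli bifunction $F$ from its sections $F(y,\cdot)$, with a computable error bound. On every other set, no method that samples sections converges for all such bifunctions, even weakly and even with randomization. For bounded $C$ and $\lvert F\rvert\le1$, a uniform deterministic bound on the number of steps exists exactly when $C$ has an interior point in $E$ and $E$ is superreflexive. In contrast, every solvable monotone hemicontinuous variational inequality can be solved from operator values on any $C$.

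## 1. Introduction

In what follows, $H$ is a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $C\subset H$ is nonempty, closed, and convex. We write $P_C$ for the metric projection, $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$.

The equilibrium problem for $F:C\times C\to\mathbb R$ asks for $x\in C$ with

$$F(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is $\mathrm{EP}(F)$. For $F(x,y)=\langle Bx,y-x\rangle$ it is a variational inequality, with solution set $\mathrm{VI}(C,B)$. Under the Blum–Oettli conditions (A1)–(A4), recalled in Section 2, every $a\in H$ and $r>0$ determine a unique $z=T_ra\in C$ with

$$rF(z,y)+\langle y-z,z-a\rangle\ge0,\quad\forall y\in C;\tag{1.2}$$

see [1, 2]. The mapping $T_r$ is the resolvent of $F$.

Many algorithms are built on it. S. Takahashi and W. Takahashi [3] proved strong convergence of

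$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)ST_{r_n}x_n,\tag{1.3}$$

where $S$ is nonexpansive and $f$ is a contraction. He, Liu, and Fan [4] added a relaxed cocoercive mapping $B$ and a strongly positive operator $A$, and sought a point of $\operatorname{Fix}(S)\cap\mathrm{EP}(F)\cap\mathrm{VI}(C,B)$ by

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)SP_C(I-s_nB)T_{r_n}x_n.\tag{1.4}$$

Each step of these schemes requires the solution of another equilibrium problem, namely (1.2). The authors of [4, Remark 3.3] point out how hard this is in large or infinite dimension.

A second line of work uses only the convex *sections* $F(y,\cdot)$. Its model is the extragradient method [5, 6]:

$$\begin{aligned}y_n&=\operatorname*{argmin}_{x\in C}\{sF(x_n,x)+\tfrac12\|x-x_n\|^2\},\\ x_{n+1}&=\operatorname*{argmin}_{x\in C}\{sF(y_n,x)+\tfrac12\|x-x_n\|^2\}.\end{aligned}\tag{1.5}$$

Its convergence theory, and that of its line-search variants, adds Lipschitz-type or weak continuity assumptions [6, 7]. For variational inequalities one typically assumes uniform continuity or boundedness on bounded sets [8, 9]. Recent complexity results also use generalized Lipschitz conditions [10] or resolvent queries [11].

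We ask whether the resolvent can be removed under (A1)–(A4) alone. The answer depends on a Banach space $E$ attached to $C$. If $C$ is bounded and symmetric, $E$ is, up to an equivalent norm, the space whose unit ball is $C$. Call $C$ *solid* if it has an interior point in $E$. Theorems 3.1 and 3.2 give the following classification for methods that sample sections.

| Geometry of $C$ | Computation of $T_ra$ under (A1)–(A4) | Examples |
|---|---|---|
| Solid, $E$ superreflexive | Strong convergence with an error bound; polynomially many steps if $C$ is bounded and $\lvert F\rvert\le1$ | Balls, ellipsoids |
| Solid, $E$ separable but not superreflexive | Strong convergence with an error bound; for bounded $C$, no uniform deterministic rate even if $\lvert F\rvert\le1$ | Unit ball of $\ell^1$ |
| All other sets | No method converges for every $F$ | Hilbert cube, positive cone of $L^2$ |

Variational inequalities behave differently. Theorem 3.3 shows that, for a monotone hemicontinuous operator, Minty's inequality need only be tested on an arbitrary dense subset of $C$. So on the sets in the last row, equilibrium problems are strictly harder than variational inequalities. Section 4 gives a resolvent-free scheme for the problem of [4], a Galerkin theorem without boundedness of the operator, and the corresponding dichotomy for convex minimization.

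Several ingredients come from earlier work. The algorithms are of cutting-plane and level type [12, 13]. The lower bounds adapt the resisting oracle of Nemirovsky and Yudin [14], and the use of nonseparability is in the spirit of Stegall [15]. Uniform convexity is known to govern rates in online convex optimization [16]. Baire's theorem is a classical source of local bounds for monotone operators [17], and equilibrium problems on special (self-segment-dense) dense sets were studied in [18]. To our knowledge, the two characterizations and Theorem 3.3 are new.

## 2. Preliminaries

The Blum–Oettli conditions on $F:C\times C\to\mathbb R$ are the following, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A real-valued convex lower semicontinuous function on $C$ is bounded below on bounded sets and continuous on segments. We use these facts freely, together with the following notions.

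(1) A mapping $B:C\to H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in C$. It is *hemicontinuous* if it is weakly continuous on each segment. If both hold, $F_B(x,y)=\langle Bx,y-x\rangle$ satisfies (A1)–(A4).

(2) Translate so that $0\in C$, and put

$$D=\{x\in C:\|x\|\le1\},\qquad K=D-D,\qquad E=\bigcup_{t>0}tK.\tag{2.1}$$

The set $K$ is convex, symmetric, and weakly compact. Hence its gauge $|\cdot|_E$ makes $E$ a Banach space with closed unit ball $K$. We have $\|x\|\le2|x|_E$ on $E$, and $x/\max\{1,\|x\|\}\in D\subset K$ for $x\in C$. In particular $C\subset E$, and another choice of origin in $C$ gives an equivalent norm.

(3) The set $C$ is *solid* if it has an interior point in $E$. It is *tame* if it is solid and $E$ is separable.

(4) A *method* starts by choosing $y_1\in C$. At step $n$ it receives the entire function $F(y,\cdot)$ for every $y\in\operatorname{conv}\{y_1,\dots,y_n\}$. It then outputs $x_n\in H$ and chooses $y_{n+1}\in C$. These choices may depend in any way on $C,a,r$ and the answers received. A *randomized method* also depends on a random seed, in such a way that $x_n$ and $y_n$ are measurable for each $F$.

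This definition covers subgradient, extragradient, line-search, and bundle methods, as well as adaptive Galerkin methods on polytopes. Our positive results use only the sections at the points $y_i$.

(5) A set $Y\subset C$ is a *test set* for $F$ if, for each $x\in C$, there are $v_k\in Y$ with

$$v_k\to x,\qquad\liminf_{k\to\infty}F(v_k,x)\ge0.\tag{2.2}$$

**Example 2.1.** If $C$ has an interior point relative to its closed affine hull, then $C$ is tame and $E$ is isomorphic to a Hilbert space. For $1\le p\le2$, the unit ball of $\ell^p$ is a tame subset of $\ell^2$, with $E=\ell^p$.

The Hilbert cube $\{x\in\ell^2:|x_k|\le1/k\}$ and the box $\{u\in L^2(0,1):|u|\le1\}$ are not tame, since their spaces $E$ are isomorphic to $\ell^\infty$ and $L^\infty$. The positive cone of $L^2(0,1)$ has $E=L^2$ and is not solid.

A reflexive $E$ is always separable, because the adjoint of the inclusion $E\to H$ then has dense range.

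**Lemma 2.2** (Blum and Oettli [1]; Combettes and Hirstoaga [2]). *Under (A1)–(A4), problem (1.2) has a unique solution, and $\operatorname{Fix}(T_r)=\mathrm{EP}(F)$.*

**Lemma 2.3** (James [19]). *If a Banach space $E$ is not superreflexive, then for each $m$ there are $e_1,\dots,e_m$ and $f_1,\dots,f_m$ in the unit balls of $E$ and $E^*$ such that $f_i(e_j)=1/2$ for $i\le j$ and $f_i(e_j)=0$ for $i>j$.*

**Lemma 2.4** (Enflo [20]; Pisier [21]). *A superreflexive space has an equivalent norm $|\cdot|_*$ and constants $c>0$, $q\ge2$ such that $|(x+y)/2|_*\le1-c|x-y|_*^q$ whenever $|x|_*,|y|_*\le1$.*

For $a\in H$, $r>0$, and points $y,y_1,y_2,\ldots\in C$, define

$$\begin{gathered}g_y(x)=rF(y,x)+\langle x-a,x-y\rangle,\qquad G_n=\max_{i\le n}g_{y_i},\\ z_n=\operatorname*{argmin}_CG_n,\qquad m_n=G_n(z_n).\end{gathered}\tag{2.3}$$

**Lemma 2.5.** *Let $F$ satisfy (A1)–(A4).*

(i) *We have $G_n(T_ra)\le0$. Every $x\in C$ with $G_n(x)\le0$ satisfies $\|x-z_n\|^2\le-m_n$.*

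(ii) *We have $m_n\uparrow m\le0$ and $z_n\to\bar z\in C$, with $g_{y_i}(\bar z)\le m$ for all $i$.*

(iii) *If $\{y_n\}$ is a test set for $F$, then $m=0$ and*

$$\mathrm{EP}(F)=\{x\in C:F(y_n,x)\le0\text{ for all }n\}.\tag{2.4}$$

*Proof.* The function $G_n-\|\cdot\|^2$ is convex and lower semicontinuous. So $z_n$ exists and

$$G_n(x)\ge m_n+\|x-z_n\|^2,\quad x\in C.\tag{2.5}$$

By (1.2) and (A2), $g_y(T_ra)\le0$ for every $y\in C$. This proves (i).

For $k\ge n$, (2.5) gives $\|z_k-z_n\|^2\le m_k-m_n$. Hence $\{z_n\}$ converges to some $\bar z$, and $G_n(\bar z)\le\liminf_kG_n(z_k)\le m$. This proves (ii).

For a test set, (2.2) at $\bar z$ gives $\sup_ig_{y_i}(\bar z)\ge0$, so $m=0$. Suppose that $F(y_n,x)\le0$ for all $n$, and take $a=x$. Then $G_n(x)\le0$, so (i) gives $x=\lim z_n=T_rx$, that is, $x\in\mathrm{EP}(F)$. The other inclusion in (2.4) follows from (A2). ∎

The next lemma is the geometric basis of the lower bound.

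**Lemma 2.6.** *If $C$ is not tame, there is $M\ge1$ with the following property. Suppose that at each stage $n=1,2,\ldots$ we are given a Borel probability measure $\mu_n$ on $D$ and a number $\varepsilon_n>0$, possibly depending on our earlier choices. Then we can choose $h_n\in H$ at stage $n$ so that*

$$\sup_{x\in D}\langle h_n,x\rangle\le M,\qquad\int|\langle h_n,x\rangle|\,d\mu_n(x)\le\varepsilon_n,\tag{2.6}$$

*and so that some $w\in D$ satisfies $\langle h_n,w\rangle\le-10$ for all $n$.*

*Proof. Case 1: $C$ is not solid.* At stage $n$, let $b\in D$ be the barycenter of $\mu_n$, and choose $\theta>0$ with $22\cdot2^n\theta\le\min\{1,\varepsilon_n\}$. The point $b/2\in D$ is not interior to $D$ in $E$, so $b/2+\theta k\notin D$ for some $k\in K$. Separation in $H$ gives $g\in H$ with

$$\sigma:=\max_{x\in D}\langle g,x\rangle<\tfrac12\langle g,b\rangle+\theta\langle g,k\rangle.$$

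Necessarily $\langle g,k\rangle>0$, so we may normalize $\max_K\langle g,\cdot\rangle=1$. Then

$$0\le\sigma\le2\sigma-\langle g,b\rangle<2\theta.$$

Since $|\langle g,x\rangle|\le2\sigma-\langle g,x\rangle$ on $D$, we obtain $\int|\langle g,x\rangle|\,d\mu_n<2\theta$. Thus $h_n=11\cdot2^ng$ satisfies (2.6) with $M=1$.

Because $K=D-D$, some $w_n\in D$ has $\langle g,w_n\rangle=\sigma-1$. After all stages, put $w=\sum_j2^{-j}w_j\in D$. With $g$ and $\sigma$ from stage $n$, we have $\langle g,w\rangle\le\sigma-2^{-n}$. Hence $\langle h_n,w\rangle\le1-11=-10$.

*Case 2: $E$ is not separable.* Then $D$ is not separable in $E$. So there are $\delta\in(0,1]$ and an uncountable $Z_0\subset D$ whose points are more than $3\delta$ apart in $E$. We construct decreasing uncountable sets $Z_n$.

At stage $n$, define $Jv=\int v(x)x\,d\mu_n(x)$ for $v\in L^1(\mu_n)$, with the integral taken in $H$. Since $|Jv|_E\le\|v\|_1$, the range of $J$ is separable in $E$. Put

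$$W=\{Jv:\|v\|_\infty\le1\},\qquad Q=\delta K+(10/\varepsilon_n)W.$$

The set $W$ is a continuous linear image of a weakly compact subset of $L^2(\mu_n)$. So $Q$ is convex, symmetric, and weakly compact in $H$. Every point of $Q$ lies within $E$-distance $\delta$ of the range of $J$. Therefore $Q\cap Z_0$ is countable.

Let $P=\{h\in H:|\langle h,x\rangle|\le10\text{ on }Q\}$. By separation, each $z\in Z_{n-1}\setminus Q$ has $\langle h,z\rangle<-10$ for some $h\in P$. As $H$ is separable, $h$ can be taken from a fixed countable dense subset of $P$. Thus a single $h_n\in P$ serves for all $z$ in an uncountable set $Z_n\subset Z_{n-1}$.

Since $Q$ contains $\delta K$ and $(10/\varepsilon_n)W$, (2.6) holds with $M=10/\delta$. The weakly compact sets $\{x\in D:\langle h_k,x\rangle\le-10\text{ for }k\le n\}$ decrease and contain $Z_n$. Any common point is the required $w$. ∎

We now turn such vectors into bifunctions. Let $h_1,h_2,\ldots$ be a list, possibly finite or empty, with $\langle h_k,\cdot\rangle\le M$ on $D$. Let $p\in D$ and $\Lambda>0$. On $C$, put

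$$\begin{gathered}u_0(x)=2\|x\|-6,\qquad u_k(x)=\langle h_k,x\rangle+2^{-k},\qquad\psi(x)=\|x-p\|-4,\\ \varphi_n=\max_{0\le k\le n}u_k,\qquad\tau_n=\max\{\psi,\sup_{k>n}u_k\},\qquad\varphi=\varphi_\infty=\max\{\psi,\sup_{k\ge0}u_k\}.\end{gathered}\tag{2.7}$$

Finite indices do not exceed the length of the list. Let $j(x)$ be the least $n\ge0$ with $\tau_n(x)<\varphi_n(x)$, and let $j(x)=\infty$ if there is none. Define

$$F(x,y)=\Lambda\bigl(\varphi_{j(x)}(y)-\varphi(x)\bigr).\tag{2.8}$$

**Lemma 2.7.** *The bifunction (2.8) has the following properties.*

(i) *It satisfies (A1)–(A4). If $R\ge1$ and $\|x\|,\|y\|\le R$, then $|F(x,y)|\le\Lambda(M+8)R$.*

(ii) *If $\langle h_k,p\rangle\le-9/2$ for all $k$, then $\min\varphi=\varphi(p)=-4$ and $\mathrm{EP}(F)=\{p\}$. If also $r\Lambda\ge\|a\|+1$, then $T_ra=p$.*

(iii) *Let $n\ge1$ be an index of the list, and let $y\in C$ satisfy $|\langle h_k,y\rangle|\le2^{-k-2}$ for all $k\ge n$. Then $\tau_n(y)<\varphi_n(y)$, and $F(y,\cdot)$ depends neither on $p$ nor on the part of the list after $h_n$.*

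*Proof.* (i) If $x\in C$ and $\|x\|\le R$, then $x/R\in D$, so $-6\le\varphi_n(x)\le\varphi(x)\le(M+2)R$. This gives the bound on $F$. It also shows that all functions in (2.7) are finite, and they are convex and lower semicontinuous. Hence (A4) holds.

Since $\varphi_{j(x)}(x)=\varphi(x)$, (A1) holds. The inequality $F(x,y)\le\Lambda(\varphi(y)-\varphi(x))$ gives (A2).

For (A3), let $x_t=x+t(z-x)$. Continuity on segments gives $j(x_t)\le j(x)$ for small $t$. Therefore

$$F(x_t,y)\le\Lambda\bigl(\varphi_{j(x)}(y)-\varphi(x_t)\bigr)\to F(x,y).$$

(ii) We have $u_k(p)\le-4=\psi(p)$ for all $k\ge0$. So $\varphi(p)=-4$ and $j(p)=\infty$. As $\varphi\ge\psi$, it follows that $F(p,y)\ge\Lambda\|y-p\|$. The assertions now follow from (A2) and (1.2).

(iii) We have $u_n(y)\ge\frac34 2^{-n}$, whereas $u_k(y)\le\frac58 2^{-n}$ for $k>n$. Also

$$\psi(y)\le\|y\|-3=\tfrac12u_0(y)<\max\{u_0(y),u_n(y)\}.$$

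Thus $\tau_n(y)<\varphi_n(y)=\varphi(y)$. Consequently $j(y)$ is the largest $k\le n$ with $u_k(y)=\varphi_n(y)$, and (2.8) at $y$ involves only $u_0,\dots,u_n$. ∎

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space $H$, and let $a\in H$ and $r>0$.*

(i) *Suppose that $C$ is tame, and let $\{y_n\}\subset C$ be dense in $C$ for the norm of $E$. Then $\{y_n\}$ is a test set for every $F$ satisfying (A1)–(A4), and the points (2.3) satisfy*

$$\|z_n-T_ra\|^2\le-m_n\to0.\tag{3.1}$$

(ii) *Suppose that $C$ is not tame. For every randomized method and every $\eta\in(0,1)$, there is a bifunction $F$, satisfying (A1)–(A4) and bounded on bounded sets, such that $\mathrm{EP}(F)=\{T_ra\}$ and the outputs satisfy*

$$\mathbb P(x_n\rightharpoonup T_ra)\le\eta.\tag{3.2}$$

*Proof.* (i) Place the origin at an interior point of $C$ in $E$, so that $D$ has nonempty interior in $E$. Fix $x\in C$, and define

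$$\Phi(u)=\sup\{F(y,u):y\in C,\ \|y\|\le\|x\|+1\},\quad u\in C.\tag{3.3}$$

Since $F(y,u)\le-F(u,y)$, the function $\Phi$ is finite. It is lower semicontinuous in $H$, hence in $E$. By Baire's theorem, there are a number $L$ and a nonempty $E$-open set $U\subset D$ with $\Phi\le L$ on $U$.

For $0<t<1$, the set $(1-t)x+tU$ is open in $E$ and contained in $C$. So it contains a term $v_t=(1-t)x+tu_t$ of $\{y_n\}$, with $u_t\in U$. By (A1) and (A4),

$$0=F(v_t,v_t)\le(1-t)F(v_t,x)+tL.\tag{3.4}$$

Letting $t\downarrow0$ proves (2.2). Lemma 2.5 now gives (3.1).

(ii) First, we construct the list. Put $\Lambda=(\|a\|+1)/r$ and take $M$ from Lemma 2.6. Let $F_n$ denote (2.8) for the list $h_1,\dots,h_n$ and $p=0$.

Suppose that $h_1,\dots,h_{n-1}$ and the random points $y_1,\dots,y_{n-1}$ have been defined. Let $y_n$ be the $n$th query of the method when it is run on $F_{n-1}$. All runs use the same seed. Let $\mu_n$ be the average of the laws of $y_i/\max\{1,\|y_i\|\}$ for $i\le n$. Choose $R_n\ge1$ with

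$$\mathbb P\Bigl(\max_{i\le n}\|y_i\|>R_n\Bigr)\le\eta2^{-n-1}.$$

Apply Lemma 2.6 with $\varepsilon_n=\eta2^{-2n-3}/(nR_n)$ to obtain $h_n$, which does not depend on the seed. By Markov's inequality,

$$\mathbb P\Bigl(\max_{i\le n}|\langle h_n,y_i\rangle|>2^{-n-2}\Bigr)\le\eta2^{-n}.$$

So there is an event $\mathcal G$ of probability at least $1-\eta$ on which

$$|\langle h_k,y_i\rangle|\le2^{-k-2}\quad\text{for all }i\le k.\tag{3.5}$$

Next, we choose the solutions. Take $w$ from Lemma 2.6, fix $v\in D\setminus\{0\}$, and put

$$p_t=\frac w2+\frac{t}{2M}v\in D,\quad0\le t\le1.\tag{3.6}$$

Let $F^t$ be (2.8) for the full list and $p=p_t$. Since $\langle h_k,p_t\rangle\le-9/2$, Lemma 2.7(ii) shows that $p_t$ is both the unique equilibrium point of $F^t$ and the value of its resolvent at $a$.

Next, we compare the runs on $\mathcal G$. We claim that the first $n$ queries are $y_1,\dots,y_n$ for every $F^t$ and every $F_k$ with $k\ge n-1$. This is clear for $n=1$. Assume it for $n$. By (3.5) and Lemma 2.7(iii), all $F^t$ and all $F_k$ with $k\ge n$ have the same sections on $\operatorname{conv}\{y_1,\dots,y_n\}$. They therefore produce the same output $x_n$ and the same next query as $F_n$. That query is $y_{n+1}$, which proves the claim. In particular, on $\mathcal G$ the outputs for $F^t$ do not depend on $t$.

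Finally, the events $\mathcal G\cap\{x_n\rightharpoonup p_t\}$, $0\le t\le1$, are measurable and pairwise disjoint. One of them has probability zero, and the corresponding $F^t$ satisfies (3.2). ∎

**Theorem 3.2.** *Let $C$ be a nonempty bounded closed convex subset of a separable real Hilbert space. Let $\mathcal F$ be the class of bifunctions satisfying (A1)–(A4) and $|F|\le1$.*

(i) *Suppose that $C$ is solid and $E$ is superreflexive. For all $a\in H$, $r>0$, and $\varepsilon\in(0,1)$, some deterministic method approximates $T_ra$ within $\varepsilon$ for every $F\in\mathcal F$ in $O(\varepsilon^{-4q})$ steps. Here $q$ comes from Lemma 2.4, and the implied constant depends only on $C,a,r$.*

(ii) *Otherwise there are $a\in H$ and $r,\varepsilon>0$ such that, for every deterministic method and every $N$, some $F\in\mathcal F$ gives $\|x_N-T_ra\|\ge\varepsilon$.*

*Proof.* (i) Place the origin at an interior point of $C$ in $E$. Scale the norm of Lemma 2.4 so that its unit ball lies in $C$, and put $R_*=\sup_C|x|_*<\infty$. Choose $b\ge1$, depending only on $C,a,r$, with $|g_y|\le b$ on $C$ for all $y\in C$ and $F\in\mathcal F$. Set $\delta=\varepsilon^2$, $t=\delta/(4b)$, and

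$$L_0=(1-t)C,\qquad L_n=\{x\in L_0:G_n(x)\le-\delta/2\}.$$

These sets are closed and convex in $E$. While $L_n\ne\emptyset$, let $y_{n+1}$ be its point of least $|\cdot|_*$-norm. When $L_n=\emptyset$, output $z_n$.

If $m_n<-\delta$, convexity gives

$$G_n((1-t)z_n)\le-(1-t)\delta+tb\le-\delta/2,$$

so $L_n\ne\emptyset$. By Lemma 2.5(i), the output is therefore within $\varepsilon$ of $T_ra$.

To count the steps, let $y=y_{n+1}$ and $x=y_{n+2}$ be consecutive queries. Then $g_y(y)=0$ and $g_y(x)\le-\delta/2$, so $d=|y-x|_*>0$. The point $u=y+t(y-x)/d$ lies in $(1-t)C+tC=C$. Convexity yields $b\ge g_y(u)\ge t\delta/(2d)$. Hence

$$d\ge d_0:=\frac{\varepsilon^4}{8b^2}.$$

Both $x$ and $(x+y)/2$ lie in $L_n$. The minimality of $y$ and Lemma 2.4 give

$$|y|_*\le\Bigl|\frac{x+y}2\Bigr|_*\le|x|_*-c\,d^q|x|_*^{1-q}\le|x|_*-c\,d_0^qR_*^{1-q}.$$

So there are at most $1+c^{-1}(R_*/d_0)^q$ queries.

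(ii) If $C$ is not solid, put $M=1$. If it is solid, choose the origin and $\rho\in(0,1)$ so that $\rho K\subset D$, and put $M=80/\rho$. In both cases fix $v\in D\setminus\{0\}$ and set

$$R=\max\{1,\sup_C\|x\|\},\quad\Lambda=\frac1{(M+8)R},\quad a=0,\quad r=\frac1\Lambda,\quad\varepsilon=\frac{\|v\|}{4M}.$$

By Lemma 2.7(i), the bifunctions (2.8) belong to $\mathcal F$. The points (3.6) satisfy $\|p_1-p_0\|=2\varepsilon$. It thus suffices to make $x_N$ the same for $F^0$ and $F^1$. If $C$ is not solid, the proof of Theorem 3.1(ii) does this.

Suppose that $C$ is solid and $E$ is not superreflexive. Put

$$\omega=\rho2^{-N-2}/40,\qquad L=\lceil2R/\omega\rceil,\qquad m=2L^N,$$

and take $e_j,f_i$ from Lemma 2.3. By the bipolar theorem, the convex symmetric set $K^\circ=\{\xi\in H:|\langle\xi,\cdot\rangle|\le1\text{ on }K\}$ norms $E$. It is therefore weak-star dense in the unit ball of $E^*$. Choose $\xi_i\in K^\circ$ with $|\langle\xi_i,e_j\rangle-f_i(e_j)|\le1/8$ for all $i,j$.

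Start with $I_0=\{1,\dots,m\}$. For $n\le N$, let $y_n$ again be the $n$th query on $F_{n-1}$. The numbers $\langle\xi_i,y_n\rangle$ lie in $[-R,R]$. So there is $I_n\subset I_{n-1}$, with $|I_n|\ge|I_{n-1}|/L$, on which they differ by at most $\omega$. Define

$$h_n=\frac{40}{\rho}\bigl(\xi_{\max I_n}-\xi_{\min I_n}\bigr).$$

Then $\langle h_n,\cdot\rangle\le M$ on $D$, and (3.5) holds for $k\le N$.

Since $|I_N|\ge2$, the index $j=\min I_N$ satisfies $\min I_n\le j<\max I_n$ for every $n\le N$. Hence $w=\rho e_j\in D$ satisfies

$$\langle h_n,w\rangle\le40\bigl(\tfrac18-\tfrac38\bigr)=-10.$$

Build $F^0$ and $F^1$ from this finite list and (3.6). The comparison of runs in Theorem 3.1(ii) shows that they give the same $x_N$. ∎

For variational inequalities, no condition on $C$ is needed.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space, and let $B:C\to H$ be monotone and hemicontinuous. Then every dense subset $Y$ of $C$ is a test set for $F_B$. Consequently,*

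$$\mathrm{VI}(C,B)=\{x\in C:\langle By,y-x\rangle\ge0\text{ for all }y\in Y\},\tag{3.7}$$

*and (3.1) holds for $F_B$ with any dense sequence $\{y_n\}\subset C$.*

*Proof.* Call $x\in C$ *bad* if, for some $\delta>0$,

$$\langle By,y-x\rangle\ge\delta\quad\text{for all }y\in Y\text{ with }\|y-x\|<\delta.\tag{3.8}$$

Condition (2.2) holds at every point that is not bad. Suppose that the set $W$ of bad points is nonempty.

First, we localize. For integers $m\ge1$, the sets

$$C_m=\{x\in C:\langle By,x-y\rangle\le m\|x-y\|\text{ for all }y\in C\}$$

are closed and increasing. By monotonicity, $x\in C_m$ whenever $m\ge\|Bx\|$, so they cover $C$. Baire's theorem in $\overline W$ gives $x_0\in W$, $m\ge1$, and $\delta>0$ such that every bad point within distance $\delta$ of $x_0$ lies in $C_m$. Decrease $\delta$ so that (3.8) holds at $x_0$, and increase $m$ so that $m\ge\|Bx_0\|$.

Choose $y\in Y$ such that $d=y-x_0$ satisfies $\|d\|<\delta/(2m)$. Put $x_s=x_0+sd$ and $\chi(s)=\langle Bx_s,d\rangle$. The function $\chi$ is continuous on $[0,1]$, with $\chi(0)<\delta/2$ and $\chi(1)\ge\delta$. So there are $0<t<t'\le1$ with

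$$\chi(t)=\delta/2,\qquad\chi(t')=\delta.\tag{3.9}$$

Next, we show that $x_t$ is bad. For $v\in Y$ sufficiently near $x_t$, (3.8) at $x_0$ and monotonicity give

$$\begin{aligned}\langle Bv,v-x_0\rangle&\ge\delta,\\ \langle Bv,v-x_{t'}\rangle&\ge\langle Bx_{t'},v-x_{t'}\rangle\ge-(t'-t)\delta-\|Bx_{t'}\|\,\|v-x_t\|.\end{aligned}$$

Write $x_t=(1-\lambda)x_0+\lambda x_{t'}$ with $\lambda=t/t'$. Combining the two inequalities with these weights, we obtain

$$\langle Bv,v-x_t\rangle\ge(1-\lambda)(1-t)\delta-\|Bx_{t'}\|\,\|v-x_t\|.$$

The constant term is positive, so $x_t$ is bad. Hence $x_t\in C_m$.

Finally, use the point $x_s$, $s<t$, in the definition of $C_m$. This gives $\chi(s)\le m\|d\|$. Letting $s\uparrow t$ yields $\chi(t)\le m\|d\|<\delta/2$, contrary to (3.9).

Thus $Y$ is a test set. The remaining assertions follow from Lemma 2.5, applied to a countable dense subset of $Y$, and from monotonicity. ∎

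**Remark 3.4.** If $0$ is interior to $C$ relative to its closed span, Theorem 3.1(i) needs no dense sequence. Choose $t_n\in(0,1)$ taking each value $1/k$, $k\ge2$, infinitely often, and put $y_{n+1}=(1-t_n)z_n$.

To see that (3.1) holds, take $\bar z$ from Lemma 2.5(ii). Along the indices with $t_n=t$, we have $y_{n+1}=(1-t)\bar z+tu_n$ with $u_n\to0$ in the span of $C$. For $x=\bar z$, the function (3.3) is finite, convex, and lower semicontinuous, hence bounded near the relative interior point $0$. So (3.4) applies, and $m=0$.

**Remark 3.5.** These results concern the information that sections provide. The methods keep all earlier sections and solve convex subproblems. We claim no rate beyond Theorem 3.2(i), whose exponent has not been optimized.

The bifunctions in Theorem 3.1(ii) exploit discontinuity in the first variable. Indeed, if every $F(\cdot,x)$ is lower semicontinuous, then every dense subset of $C$ is a test set by (A1).

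## 4. Applications

We first return to the problem treated by (1.4). The hypotheses of [4] make $B$ monotone and Lipschitz continuous. Here $B$ need only be monotone and hemicontinuous, and the resolvent is not used.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space $H$. Let $F$ satisfy (A1)–(A4), let $B:C\to H$ be monotone and hemicontinuous, and let $S:C\to H$ be nonexpansive, with*

$$\Omega=\operatorname{Fix}(S)\cap\mathrm{EP}(F)\cap\mathrm{VI}(C,B)\ne\emptyset.$$

*Let $A$ be bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, let $f:H\to H$ be an $\alpha$-contraction, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. Let $\{y_n\}\subset C$, and assume one of the following:*

(a) *$C$ is tame and $\{y_n\}$ is dense in $C$ for the norm of $E$;*

(b) *each $F(\cdot,x)$ is lower semicontinuous and $\{y_n\}$ is dense in $C$.*

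*For $x_1\in H$ and $0<s<2(\bar\gamma-\gamma\alpha)/(\|A\|+\gamma\alpha)^2$, define $\Omega_0=C$ and*

$$\begin{aligned}\Omega_n&=\{x\in\Omega_{n-1}:F(y_n,x)\le0,\ \langle By_n,x-y_n\rangle\le0,\ \|Sy_n-x\|\le\|y_n-x\|\},\\ x_{n+1}&=P_{\Omega_n}\bigl(x_n-s(Ax_n-\gamma f(x_n))\bigr).\end{aligned}\tag{4.1}$$

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ with*

$$\langle\gamma f(x^*)-Ax^*,p-x^*\rangle\le0,\quad\forall p\in\Omega.\tag{4.2}$$

*Proof.* The sets $\Omega_n$ are closed, convex, and decreasing, and they contain $\Omega$. Let $x$ belong to all of them. In both cases $\{y_n\}$ is a test set for $F$, so $x\in\mathrm{EP}(F)$ by (2.4). Theorem 3.3 gives $x\in\mathrm{VI}(C,B)$. Approximating $x$ by points $y_n$ in the last constraint gives $Sx=x$. Hence $\bigcap_n\Omega_n=\Omega$, and therefore $P_{\Omega_n}u\to P_\Omega u$ for each $u\in H$.

The mapping $V=I-s(A-\gamma f)$ is a contraction with constant $\theta$, where

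$$\theta^2=1-2s(\bar\gamma-\gamma\alpha)+s^2(\|A\|+\gamma\alpha)^2<1.$$

Inequality (4.2) characterizes the unique fixed point $x^*$ of $P_\Omega V$. Moreover,

$$\|x_{n+1}-x^*\|\le\theta\|x_n-x^*\|+\|P_{\Omega_n}Vx^*-P_\Omega Vx^*\|.$$

The last term tends to zero, so $x_n\to x^*$. ∎

Taking $S=I$ and $B=0$, Theorem 3.1(ii) shows that no method can dispense with tameness under (A1)–(A4) alone.

The next result needs no boundedness of the operator on bounded sets, a hypothesis of the classical approximation theory [9].

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space. Let $B:C\to H$ be hemicontinuous, with $B-\nu I$ monotone for some $\nu>0$. Let $Q_1\subset Q_2\subset\cdots$ be nonempty closed convex subsets of $C$ with dense union. Then the solutions $v_n$ of $\mathrm{VI}(Q_n,B)$ converge strongly to the solution $v$ of $\mathrm{VI}(C,B)$.*

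*Proof.* Take $F=F_{B-\nu I}$, $r=1/\nu$, and $a=0$. Then $v=T_ra$, and $v_n$ is the corresponding resolvent on $Q_n$. In particular, $g_y(v_n)\le0$ for all $y\in Q_n$.

Choose a sequence $\{y_i\}\subset\bigcup_nQ_n$ dense in $C$. For fixed $k$ and large $n$, we have $G_k(v_n)\le0$. Lemma 2.5(i) gives $\|v_n-v\|\le2\sqrt{-m_k}$, and $m_k\to0$ by Theorem 3.3. ∎

Finally, consider the minimization of a convex lower semicontinuous function $\varphi:C\to\mathbb R$. A *first-order method* chooses points $y_n\in C$ adaptively and receives $\varphi(y_n)$ together with the whole subdifferential of $\varphi$ at $y_n$ relative to $C$.

**Theorem 4.3.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space. If $C$ is tame, one fixed sequence $\{y_n\}\subset C$ satisfies $\inf_n\varphi(y_n)=\inf_C\varphi$ for every convex lower semicontinuous $\varphi:C\to\mathbb R$.*

*If $C$ is not tame, then for every randomized first-order method and every $\eta\in(0,1)$ there is such a function, attaining its minimum, with*

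$$\mathbb P\Bigl(\inf_n\varphi(y_n)\ge\min_C\varphi+4\Bigr)\ge1-\eta.$$

*Proof.* For tame $C$, apply Theorem 3.1(i) and (2.2) to $F(x,y)=\varphi(y)-\varphi(x)$.

Otherwise use the functions (2.7). At a point $y$ as in Lemma 2.7(iii), $\varphi$ agrees with $\varphi_n$ on an initial part of every segment of $C$ starting at $y$. The two functions thus have the same value and the same subdifferential at $y$. The construction and comparison of runs in Theorem 3.1(ii) therefore apply to this oracle as well. On the event $\mathcal G$, every query satisfies $\varphi(y_n)\ge u_n(y_n)>0$, whereas $\min_C\varphi=-4$. ∎

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

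[3] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

[4] H. He, S. Liu, and Q. Fan, "Some iterative methods for solving equilibrium problems and optimization problems," *Journal of Inequalities and Applications*, vol. 2010, Article ID 943275, 2010.

[5] S. D. Flåm and A. S. Antipin, "Equilibrium programming using proximal-like algorithms," *Mathematical Programming*, vol. 78, pp. 29–41, 1997.

[6] D. Q. Tran, L. D. Muu, and V. H. Nguyen, "Extragradient algorithms extended to equilibrium problems," *Optimization*, vol. 57, pp. 749–776, 2008.

[7] P. T. Vuong, J. J. Strodiot, and V. H. Nguyen, "Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems," *Journal of Optimization Theory and Applications*, vol. 155, pp. 605–627, 2012.

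[8] J. Y. Bello Cruz and A. N. Iusem, "A strongly convergent direct method for monotone variational inequalities in Hilbert spaces," *Numerical Functional Analysis and Optimization*, vol. 30, pp. 23–36, 2009.

[9] U. Mosco, "Convergence of convex sets and of solutions of variational inequalities," *Advances in Mathematics*, vol. 3, pp. 510–585, 1969.

[10] M. Rudomanov, I. Fomin, A. V. Gasnikov, and F. S. Stonyakin, "Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators," arXiv:2611.20296, 2026.

[11] A. Soleymani, G. Farina, and P. Jaillet, "Resolvent ellipsoid for Minty set inclusions," arXiv:2611.11691, 2026.

[12] J. E. Kelley, "The cutting-plane method for solving convex programs," *Journal of the Society for Industrial and Applied Mathematics*, vol. 8, pp. 703–712, 1960.

[13] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Mathematical Programming*, vol. 69, pp. 111–147, 1995.

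[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] C. Stegall, "The Radon–Nikodym property in conjugate Banach spaces," *Transactions of the American Mathematical Society*, vol. 206, pp. 213–223, 1975.

[16] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," in *Advances in Neural Information Processing Systems 24*, 2011.

[17] R. T. Rockafellar, "Local boundedness of nonlinear, monotone operators," *Michigan Mathematical Journal*, vol. 16, pp. 397–407, 1969.

[18] S. László and A. Viorel, "Densely defined equilibrium problems," *Journal of Optimization Theory and Applications*, vol. 166, pp. 52–75, 2015.

[19] R. C. James, "Some self-dual properties of normed linear spaces," in *Symposium on Infinite Dimensional Topology*, vol. 69 of *Annals of Mathematics Studies*, pp. 159–175, Princeton University Press, 1972.

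[20] P. Enflo, "Banach spaces which can be given an equivalent uniformly convex norm," *Israel Journal of Mathematics*, vol. 13, pp. 281–288, 1972.

[21] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, pp. 326–350, 1975.
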